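# The Price of Efficiency in Variable Sparsity Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable Sparsity Kernel Learning (VSKL) combines grouped kernels through an $l_1$ norm inside each group and an $l_{2q}$ norm, $q\ge1$, across groups. We ask how closely a polynomial-time learner can approach the minimax risk over the VSKL ball of whichever kernels it is given. The setting is fixed-design regression with Gaussian noise of known variance $\sigma^2$, with $k$ kernels per group and any number of groups.

Assume that NP is not contained in randomized subexponential time. We prove that, for every $k\ge2$, every $q$ and every $\kappa<k$, no polynomial-time learner guarantees $\kappa$ times the minimax risk plus $O(\sigma^2)$. The form of the learner's output is unrestricted. For $q=1$ the threshold is exact: a spectral filter of the plain sum of the kernels attains every factor above $k$. For $q>1$, a weighted sum chosen without the labels attains $O(k)$. The lower bound rests on a low-error test for linear combinations of matrix minors over a finite field.

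**Keywords:** multiple kernel learning, mixed-norm, minimax risk, hardness of approximation, low-degree testing

## 1. Introduction

This paper concerns the statistical benefit that an efficient algorithm can draw from Multiple Kernel Learning (MKL) with grouped kernels. In the VSKL formulation of Aflalo et al. (2011), every group should contribute to the predictor, while only a few kernels in each group should be active. Those authors gave a mirror-descent solver and compared it with a baseline that adds up all the kernels. Whether kernel learning can improve on this baseline is an old concern in the field (Cortes, 2009; Gehler and Nowozin, 2009).

Statistical analyses of MKL, such as Koltchinskii and Yuan (2010) and Suzuki (2011), obtain their rates under conditions on the spectra of the kernels and on their mutual dependence. Such conditions are doubtful for VSKL, where a group is typically generated from a single feature descriptor. We therefore compare a learner with the minimax risk *of the Gram matrices it actually receives*.

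Efficient guarantees of this kind are known at both extremes of the grouping. For one group of $k$ rank-one kernels, Zhang (2013) comes within a factor $O(\log k)$ of the minimax risk. For one kernel per group, the results of Juditsky and Nemirovski (2018) give a logarithmic factor. Neykov (2025) obtains polylogarithmic factors for a class of type-2 bodies.

We show that the mixture behaves differently. With $k$ kernels per group, and under a worst-case complexity assumption, no polynomial-time learner achieves a factor below $k$. For $q=1$, the sum of the kernels achieves every factor above $k$. So, in this worst-case sense, efficient kernel selection has no better guarantee than ignoring the selection problem. This resembles the approximation resistance of Håstad (2001), with the sum kernel in place of the random assignment. The lower bound covers VSKL itself, with any polynomial-time rule for tuning its parameters.

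Earlier computational lower bounds for estimation typically use an average-case conjecture (Berthet and Rigollet, 2013) or restrict the output, for instance to sparse vectors (Zhang et al., 2014). The closest to ours is Appendix G of Neykov (2025), which gives a gap for a specially constructed convex body under a low-degree conjecture. Our bound uses a worst-case assumption, allows any output, applies to a standard regularizer, and has the exact constant when $q=1$.

The main difficulty is geometric. Hardness proofs for operator norms (Harrow and Montanaro, 2013; Briët et al., 2017) produce a convex body that contains a long vector exactly when a formula is satisfiable. This is not enough here, since a body with many different long vectors has a large minimax risk. We need the whole body to lie close to a subspace of bounded dimension. We obtain this from a test whose local answers form a tight frame, which allows them to be hashed into $k$ kernels with almost no loss.

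Section 2 gives the formulation and states the results. Section 3 presents the fixed-kernel algorithm. Section 4 analyzes the test, and Section 5 uses it to prove the lower bound, which is the main contribution. Section 6 concludes.

## 2. Formulation and Results

There are $m$ training points and $n$ groups. Group $j$ consists of positive semidefinite $m\times m$ Gram matrices $K_{j1},\dots,K_{jk}$. We fix $q\in[1,\infty]$, rational if finite, and write $q^*$ for its conjugate exponent. On the training points, the unit ball of the VSKL regularizer is

$$\mathcal F=\Big\{\sum_{j,i}K_{ji}^{1/2}w_{ji}\ :\ \Big\|\Big(\sum_i\|w_{ji}\|_2\Big)_{j}\Big\|_{2q}\le1\Big\}.$$

By duality of norms, its support function is

$$\max_{f\in\mathcal F}\langle g,f\rangle=\Big\|\Big(\max_i\sqrt{g^\top K_{ji}g}\Big)_j\Big\|_{(2q)^*},\qquad 1\le(2q)^*\le2. \tag{1}$$

The labels are $y=f+\sigma\xi$, with $f\in\mathcal F$ and $\xi\sim N(0,I_m)$. The risk of an estimator and the minimax risk are

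$$R(\hat f)=\sup_{f\in\mathcal F}\mathbb E\|\hat f(y)-f\|_2^2,\qquad R^*=\inf_{\hat f}R(\hat f).$$

A *learner* is a randomized algorithm that receives the kernels, $\sigma$ and $y$, and returns any vector in $\mathbb R^m$. The kernels and $\sigma$ are rational, with total bit length $N$. The learner reads as many digits of $y$ as it wishes. Polynomial time means polynomial in $N$ and the length of the integer part of $y$.

**Definition 2.1** *For given $k$ and $q$, a learner is $\kappa$-competitive if there is a constant $c_0$ such that its risk is at most $\kappa R^*+c_0\sigma^2$ for all $m$, $n$, kernels and $\sigma>0$.*

In mean squared error the additive term is the parametric rate $c_0\sigma^2/m$. Our lower bounds use the following assumption, which is implied by the randomized Exponential Time Hypothesis.

**Assumption H** *For some $\delta>0$, no bounded-error randomized algorithm decides satisfiability of Boolean circuits with $\nu$ wires in time $2^{O(\nu^\delta)}$.*

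**Theorem 2.2** *Under Assumption H, for every $k\ge2$, every $q$ and every $\kappa<k$, no polynomial-time learner is $\kappa$-competitive.*

**Theorem 2.3** *(a) For $q=1$ there is a polynomial-time learner that uses the kernels only through $\sum_{j,i}K_{ji}$ and is $\kappa$-competitive for every $\kappa>k$.*

*(b) For every $q$ there is a $Ck$-competitive polynomial-time learner, where $C$ is an absolute constant. It is a spectral filter of $\sum_j\gamma_j^{-1}\sum_iK_{ji}$, with weights $\gamma$ that do not depend on $y$.*

The proof of Theorem 2.2 also gives the following.

**Corollary 2.4** *Suppose Assumption H holds, and fix $q$.*

*(a) If all kernels have rank at most one, as in linear regression, then for $k\ge2$ no polynomial-time learner is $\kappa$-competitive with $\kappa<k/(2e\lceil\ln k\rceil)$.*

*(b) If $k$ is part of the input, then for no constant $\alpha$ does a polynomial-time learner guarantee risk at most $(\log N)^\alpha(R^*+\sigma^2)$.*

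## 3. Algorithm Using a Fixed Kernel

This section proves Theorem 2.3. Put $K_j=\sum_iK_{ji}$ and $A=[K_1^{1/2}\ \cdots\ K_n^{1/2}]$, and let

$$\mathcal G=\{Aw:\ \|(\|w_j\|_2)_j\|_{2q}\le1\}.$$

By (1), $\mathcal F\subseteq\mathcal G\subseteq\sqrt k\,\mathcal F$. Let $\rho$ be the minimax risk over $\mathcal G$. The minimax risk over $\sqrt k\,\mathcal F$ is $k$ times that over $\mathcal F$ at noise level $\sigma/\sqrt k$. Lowering the noise cannot increase a minimax risk, so

$$\rho\le kR^*. \tag{2}$$

Write $\Gamma=\mathrm{diag}(\gamma_1I_m,\dots,\gamma_nI_m)$. We use the convex program of Juditsky and Nemirovski (2018):

$$\Psi=\inf_{\gamma>0,\,L}\big\{\|\gamma\|_{q^*}+\sigma^2\|L\|_F^2\ :\ A^\top(I-L)^\top(I-L)A\preceq\Gamma\big\}. \tag{3}$$

For a feasible pair, the squared bias of $Ly$ at $Aw\in\mathcal G$ is at most $\sum_j\gamma_j\|w_j\|^2\le\|\gamma\|_{q^*}$. Hence the objective bounds the risk.

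Put $K_\gamma=\sum_jK_j/\gamma_j$. The constraint says that $(I-L)K_\gamma^{1/2}$ is a contraction. This forces $\|Lv\|\ge(1-\lambda^{-1/2})_+$ for each unit eigenvector $v$ of $K_\gamma$ with eigenvalue $\lambda$. So the best $L$ for a given $\gamma$ is $(I-K_\gamma^{-1/2})_+$, taken to be zero on the null space of $K_\gamma$.

**Algorithm 1**
1. Solve (3) to within $\sigma^2$. If $q=1$, restrict $\gamma$ to constant vectors.
2. Return $(I-K_\gamma^{-1/2})_+\,y$.

The ellipsoid method and approximate diagonalization carry this out in polynomial time, with numerical errors absorbed in $c_0\sigma^2$. In view of (2), Theorem 2.3 follows from the next proposition. Part (a) is a uniform version of the theorem of Pinsker (1980).

**Proposition 3.1** *(a) If $q=1$, then for every $\varepsilon>0$ a constant vector $\gamma$ attains objective at most $(1+\varepsilon)\rho+c_\varepsilon\sigma^2$, where $c_\varepsilon$ depends only on $\varepsilon$.*

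*(b) For every $q$, $\Psi\le C(\rho+\sigma^2)$, where $C$ is an absolute constant.*

**Proof** Part (b) is proved in Appendix A. For (a), scale so that $\sigma=1$. The set $\mathcal G$ is an ellipsoid whose squared semi-axes are the nonzero eigenvalues $\lambda_i$ of $\sum_jK_j$. We may assume there is at least one.

Choose $\mu>0$ so that $\tau_i=(\sqrt{\lambda_i/\mu}-1)_+$ satisfies $\sum_i\tau_i/\lambda_i=1$. For $\gamma=\mu\mathbf 1$ the filter coefficients are $c_i=\tau_i/(1+\tau_i)$, and $c_i(1-c_i)=\mu\tau_i/\lambda_i$. The objective is therefore
$$\mu+\sum_ic_i^2=\sum_ic_i=:V.$$
It suffices to show that $\rho\ge(1-o(1))V$ as $V\to\infty$, uniformly over ellipsoids.

Set $f_i=0$ for the at most $\sqrt V$ indices with $\tau_i/\lambda_i>V^{-1/2}$. Draw the other coordinates independently from $N(0,(1-V^{-1/8})\tau_i)$. Then $\sum f_i^2/\lambda_i$ has mean at most $1-V^{-1/8}$ and variance at most $2V^{-1/2}$. Thus $f\in\mathcal G$ with probability $1-o(1)$.

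The posterior is Gaussian, with variances $c_i'\in[(1-V^{-1/8})c_i,\,c_i]$ on the retained coordinates. By Anderson's inequality, the loss of any estimator stochastically dominates $\sum c_i'\xi_i^2$. This sum has mean $(1-o(1))V$ and variance at most $2V$. So with probability $1-o(1)$ we have both $f\in\mathcal G$ and a loss of at least $(1-o(1))V$. ■

## 4. A Test for Combinations of Minors

This section develops the tool that controls all long vectors of the hard instance.

### 4.1 Flats and Labels

Fix $r\ge2$, $d\ge1$ and an odd prime $p>r$. Let $\mathbb F=\mathbb F_p$ and $\mathcal Z=\mathbb F^{r\times d}$. A *flat* with direction $u\in\mathbb F^r\setminus\{0\}$ is a set
$$\Lambda=\{Z+uv^\top:v\in\mathbb F^d\}.$$
A *label* of $\Lambda$ is an affine function $a:\Lambda\to\mathbb F$. Points and flats are always drawn uniformly.

Let $\mathcal M$ be the linear span of all minors of $Z$, including the constant $1$. This is the affine Grassmann code of Beelen et al. (2010). A determinant is affine under rank-one updates, so each $h\in\mathcal M$ restricts to a label on every flat.

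Let $\mathcal H$ be the space of real functions on $\mathcal Z\times\mathbb F$, with
$$\langle F,G\rangle=\mathbb E_Z\sum_zF(Z,z)G(Z,z).$$
Call $F$ *centered* if $\sum_zF(Z,z)=0$ for all $Z$. As in Raz (2009), we represent a function $h$ by its graph:
$$\psi_h(Z,z)=1[h(Z)=z],\qquad\bar\psi_h=\psi_h-1/p.$$
For a label $a$ of $\Lambda$, define $F_\Lambda(a)=\mathbb E_{Z\in\Lambda}F(Z,a(Z))$.

We need two elementary facts. First, a flat has $p^d$ points and $p^{d+1}$ labels, and the values of a random label are uniform and pairwise independent. Expanding the square gives

$$\sum_aF_\Lambda(a)^2=\mathbb E_{Z\in\Lambda}\sum_zF(Z,z)^2\qquad\text{for centered }F. \tag{4}$$

Second, for real functions $\phi$ on points and $g$ on flats,

$$\mathbb E_\Lambda(\mathbb E_{Z\in\Lambda}\phi)^2\le(\mathbb E\phi)^2+\tfrac1p\mathbb E\phi^2,\qquad \mathbb E_Z(\mathbb E_{\Lambda\ni Z}\,g)^2\le(\mathbb Eg)^2+\tfrac1p\mathbb Eg^2. \tag{5}$$

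Indeed, averaging in direction $u$ preserves the additive character indexed by a matrix $Y\ne0$ if $Y^\top u=0$, and annihilates it otherwise. The first case has probability at most $1/p$. This proves the first inequality, and the second is its adjoint.

We also use two known results on polynomials $\mathbb F^M\to\mathbb F$ of total degree at most $r$.

**Fact 4.1** (Harsha et al., 2024, Theorem 1.5, improving Arora and Sudan, 2003) *There is an absolute $\tau>0$ with the following property. Let $\beta>\beta_0>(r/p)^\tau$ and $H:\mathbb F^M\to\mathbb F$. Suppose each line carries a univariate polynomial of degree at most $r$, and that these agree with $H$ at a random point of a random line with probability at least $\beta$. Then some polynomial of degree at most $r$ agrees with $H$ on a fraction at least $\beta-\beta_0$ of $\mathbb F^M$.*

**Fact 4.2** (Sudan et al., 2001) *There are an absolute $c_1$ and a randomized algorithm with the following property. Given the table of $H$ and $\beta>c_1\sqrt{r/p}$, it runs in time polynomial in $p^M$. With probability at least $1/2$, it lists every polynomial of degree at most $r$ that agrees with $H$ on a fraction at least $\beta$ of the points.*

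### 4.2 From Local to Global Agreement

**Lemma 4.3** *There is $C=C(r)$ such that the following holds for $0<\varepsilon\le1/2$ and $p\ge\varepsilon^{-C}$. Let $S$ be a set of flats with labels $a_\Lambda$. For a random $Z$ and independent flats $\Lambda,\Lambda'\ni Z$, suppose that*

$$\Pr[\Lambda,\Lambda'\in S,\ a_\Lambda(Z)=a_{\Lambda'}(Z)]\ge\varepsilon. \tag{6}$$

*Then some $h\in\mathcal M$ satisfies $\Pr[\Lambda\in S,\ a_\Lambda=h|_\Lambda]\ge\varepsilon^C$.*

**Proof** Put $\beta=(\varepsilon/2)^{(r+1)3^r}$. Each inequality below that needs $p$ to be large holds once $C$ is large enough in terms of $r$.

*Step 1: a table of values.* Let $H(Z)$ be a value $z$ maximizing $\Pr_{\Lambda\ni Z}[\Lambda\in S,\ a_\Lambda(Z)=z]$. By (6), this maximum has mean at least $\varepsilon$. It is therefore at least $\varepsilon/2$ on a set $\mathcal A$ of density at least $\varepsilon/2$.

Redefine $H$ outside $\mathcal A$ so that no polynomial of degree at most $r$ agrees with it at more than $\beta|\mathcal Z|/4$ points there. Independent uniform values achieve this. By Hoeffding's inequality, each polynomial violates the bound with probability at most $\exp(-\beta^2p^{rd}/32)$. There are at most $p^{(rd+1)^r}$ polynomials, and $(rd+1)^r\le(r+1)^{rd}\le p^{rd/2}$, so a union bound applies.

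*Step 2: agreement on lines.* We count boxes, as in the analysis of axis-parallel tests by Chiesa et al. (2017). Draw $Z$, nonzero $u_1,\dots,u_r$, and $v_1,\dots,v_r$ independently, and put
$$\phi(s)=Z+\sum_is_iu_iv_i^\top,\qquad s\in\mathbb F^r.$$
Call $s$ *good* if $\phi(s)\in\mathcal A$ and, for every $i$, the flat through $\phi(s)$ with direction $u_i$ lies in $S$ and its label agrees with $H$ at $\phi(s)$. The point $\phi(s)$ is uniform and independent of the $u_i$. So each $s$ is good with probability at least $(\varepsilon/2)^{r+1}$.

Draw $s^0,s^1,s^2\in\mathbb F^r$ independently. Apply Jensen's inequality to the cube function once for each coordinate, and then once more over $\phi$. This shows that all points of the box $\prod_i\{s_i^0,s_i^1,s_i^2\}$ are good with probability at least $\beta$.

Except with probability $r/p$, we have $s_i^0\ne s_i^1$ for all $i$. In that case let $g$ be the multi-affine interpolant of $H\circ\phi$ on $\prod_i\{s_i^0,s_i^1\}$, and otherwise let $g=0$. The map $\phi$ sends each line parallel to axis $i$ into a single flat with direction $u_i$. On a good box, $H\circ\phi$ is therefore affine in each coordinate, and so it equals the interpolant throughout the box. Hence
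$$\Pr[g(s^2)=H(\phi(s^2))]\ge\beta-r/p.$$

The pair $(g,\phi)$ is independent of $s^2$. So the same bound holds with $s^2+x\mathbf 1$ in place of $s^2$, for every $x\in\mathbb F$. The polynomial $x\mapsto g(s^2+x\mathbf 1)$ has degree at most $r$.

The line $x\mapsto\phi(s^2+x\mathbf 1)$ has a uniform base point and an independent direction $\sum_iu_iv_i^\top$. This direction is uniform whenever the $u_i$ are linearly independent. The line is thus within total variation $(r+1)/p$ of a uniform line. Consequently the best-fitting polynomials on lines agree with $H$ with probability at least $3\beta/4$.

*Step 3: a global polynomial.* Fact 4.1 gives $h$ of degree at most $r$ with agreement at least $\beta/2$. By Step 1, at least $\beta/4$ of this lies in $\mathcal A$. Hence
$$\Pr_{\Lambda,\,Z\in\Lambda}[\Lambda\in S,\ a_\Lambda(Z)=h(Z)]\ge\beta\varepsilon/8.$$
By the Schwartz–Zippel lemma,
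$$\Pr[\Lambda\in S,\ a_\Lambda=h|_\Lambda]\ge\beta\varepsilon/8-r/p\ge\beta\varepsilon/16.$$

*Step 4: $h$ is a combination of minors.* This step follows the classical description of rank-one affine functions (Ball, 1977). For columns $c,c'$, consider
$$\sum_{i,i'}u_iu_{i'}\,\partial_{ic}\partial_{i'c'}h(Z).$$
This polynomial in $(u,Z)$ has degree at most $r$. It vanishes whenever $h$ is affine on the corresponding flat, which happens for a fraction greater than $r/p$ of the pairs. So it is the zero polynomial, and
$$\partial_{ic}\partial_{ic'}h=0,\qquad\partial_{ic}\partial_{i'c'}h=-\partial_{i'c}\partial_{ic'}h.$$
Since $p>r$ is odd, no monomial of $h$ uses a row or a column twice. Moreover, exchanging the columns of two factors of a monomial negates its coefficient. Thus the monomials with given row and column sets add up to a multiple of the corresponding minor. ■

**Theorem 4.4** *There is $C'=C'(r)$ such that, for $0<\eta\le1/2$, $p\ge\eta^{-C'}$ and $\|F\|\le1$,*

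$$\mathbb E_\Lambda\max_aF_\Lambda(a)^2\le\eta+\eta^{-C'}\max_{h\in\mathcal M}\langle F,\psi_h\rangle^2.$$

**Proof** Let $a_\Lambda$ attain the maximum and put $g_\Lambda=F_\Lambda(a_\Lambda)$. Jensen's inequality gives $\mathbb Eg^2\le1$.

Take $\varepsilon=(\eta/4)^4$ and start with the set of all flats. As long as (6) holds, apply Lemma 4.3 and remove the flats whose label is the restriction of the resulting $h$. After at most $\varepsilon^{-C}$ rounds we reach a set $S$ for which (6) fails.

On a flat removed together with $h$, the number $g_\Lambda$ is the average of $F(Z,h(Z))$ over $\Lambda$. By (5), each round therefore contributes at most $\langle F,\psi_h\rangle^2+1/p$ to $\mathbb Eg^2$.

The flats in $S$ contribute $\langle F,G\rangle\le\|G\|$, where
$$G(Z,z)=\mathbb E_{\Lambda\ni Z}\,g_\Lambda\,1[\Lambda\in S,\ a_\Lambda(Z)=z].$$
Split $G$ according to whether $|g_\Lambda|\le4/\eta$. The first part has norm at most $(4/\eta)\sqrt\varepsilon=\eta/4$, because (6) fails. For the second part, $\mathbb E|g|1[|g|>4/\eta]\le\eta/4$, so (5) bounds its norm by $\eta/4+p^{-1/2}$. Altogether,
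$$\mathbb Eg^2\le\eta/2+p^{-1/2}+\varepsilon^{-C}\Big(\max_h\langle F,\psi_h\rangle^2+1/p\Big),$$
which gives the claim. ■

## 5. Proof of the Lower Bound

We encode the solution of a circuit as a member of $\mathcal M$. We then build a contraction that nearly annihilates the graph of every member that is not such an encoding, and turn this contraction into kernels.

Fix an integer $\ell\ge1$. The construction applies to any NAND circuit with $\nu$ wires. In its analysis we assume that the circuit has exactly one satisfying assignment.

### 5.1 Equations Between Forms

Put $b=\lceil(\nu+1)^{1/\ell}\rceil$. Take $b^\ell$ variables over $\mathbb F$: a variable $x_0$, one variable for each wire, and some spare ones. Impose the equations

- $x_0^2=1$, and $x_wx_0=1$ for the output wire $w$;
- $x_w^2-x_wx_0=0$ for each input wire $w$;
- $x_wx_0+x_ux_v=1$ for each gate $w=\mathrm{NAND}(u,v)$;
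- $x_w^2=0$ for each spare variable.

This system has exactly two solutions $\pm x$, and either reveals the satisfying assignment. After padding with trivial equations it reads

$$\sum_{u,v\in[b]^\ell}\Phi_{e,u,v}\,x_ux_v=\varphi_e,\qquad e\in[b]^{\ell+1}. \tag{7}$$

We now rewrite (7) with few unknowns, each of them a polynomial, in the manner of the sum-check protocol (Lund et al., 1992). Let $D=4\ell+1$, and introduce indeterminates $t_{l,\alpha}$ for $l\in[D]$ and $\alpha\in[b]$. A *form of type* $\mathsf T\subseteq[D]$ is a polynomial
$$X=\sum_{\alpha\in[b]^{\mathsf T}}X_\alpha\prod_{l\in\mathsf T}t_{l,\alpha_l}.$$
We write $\mathsf T_X$ for the type of $X$.

Partition $[D]$ into a set $\mathsf E$ of size $\ell+1$ and sets $\mathsf U,\mathsf V,\mathsf W$ of size $\ell$. Regard $\Phi$ and $\varphi$ as known forms of types $\mathsf E\cup\mathsf U\cup\mathsf V$ and $\mathsf E$. Regard $x$ as an unknown form of type $\mathsf W$.

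To *contract* two indices $l,l'$ of an expression $Y$ of type $\mathsf T$, introduce $b^2$ unknown forms $Y^{\alpha\alpha'}$ of type $\mathsf T\setminus\{l,l'\}$, together with the equation
$$Y=\sum_{\alpha,\alpha'}t_{l,\alpha}t_{l',\alpha'}Y^{\alpha\alpha'}.$$
This equation determines the new unknowns uniquely. The result of the contraction is $\sum_\alpha Y^{\alpha\alpha}$.

Start from $\Phi\cdot x$ and contract the $\ell$ corresponding pairs of indices in $\mathsf V$ and $\mathsf W$. Multiply the result by $x$ and contract the pairs in $\mathsf U$ and $\mathsf W$. Finally, equate the result to $\varphi$.

We obtain a system $\mathcal S$ with $1+2\ell b^2$ unknown forms, whose solutions correspond bijectively to those of (7). Each equation of $\mathcal S$ has the shape

$$\sum_iX_iY_i=0. \tag{8}$$

Here each factor is a known form, possibly a constant, or an unknown form. The types of $X_i$ and $Y_i$ are disjoint, and their union does not depend on $i$.

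### 5.2 A Contraction That Selects Solutions

The matrices $Z$ will have rows $0,1,\dots,D$, so $r=D+1$. Their columns are of two kinds:

- first, a *selector* $(X,I)$ for each unknown $X$ of $\mathcal S$ and each $I\subseteq[D]$ with $|I|=|\mathsf T_X|$;
- then the *data columns* $(l,\alpha)\in[D]\times[b]$, in lexicographic order.

Thus $d=O_\ell(\nu^{2/\ell})$.

Call a minor *regular* if, for some selector $(X,I)$ and some $\alpha\in[b]^{\mathsf T_X}$, its rows are $\{0\}\cup I$ and its columns are $(X,I)$ and $(l,\alpha_l)$ for $l\in\mathsf T_X$. Call $h\in\mathcal M$ regular if it is a combination of regular minors. Its coefficients $X^I_\alpha$ then define a form $X^I$ of type $\mathsf T_X$ for each selector.

**Lemma 5.1** *In time polynomial in $p^{rd}$, one can compute a rational linear map $P:\mathcal H\to\mathcal H$ such that $\|P\|\le1$ and the range of $P^\top$ is centered. Moreover, there is a set $\mathcal V$ of regular polynomials with the following properties.*

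1. *$1\le|\mathcal V|\le2^{D!}$, and for $h\in\mathcal V$ every form $x^I$ solves (7).*
2. *$P\psi_h=\bar\psi_h$ for $h\in\mathcal V$.*
3. *$\|P\psi_h\|^2\le3r/p$ for $h\in\mathcal M\setminus\mathcal V$.*

**Proof** We take $P=P_2P_1$ for two orthogonal projections.

*The projection $P_1$ checks regularity.* Let $\vartheta=(s_0,\dots,s_D,\tau_1,\dots,\tau_D,\zeta)$ have entries in $\mathbb F\setminus\{0\}$. Obtain $\vartheta Z$ from $Z$ by multiplying row $i$ by $s_i$, data column $(l,\alpha)$ by $\tau_l$, and selector $(X,I)$ by
$$\zeta\prod_{i\in I}s_i^{-1}\prod_{l\in\mathsf T_X}\tau_l^{-1}.$$
Define $(P_1F)(Z,z)=\mathbb E_\vartheta F(\vartheta Z,s_0\zeta z)$. This is an average over a group of permutations, so it is an orthogonal projection. It also preserves centered functions. We have $P_1\psi_h=\mathbb E_\vartheta\psi_{h^\vartheta}$, where $h^\vartheta(Z)=h(\vartheta Z)/(s_0\zeta)$.

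The map $h\mapsto h^\vartheta$ multiplies each minor by a monomial in $\vartheta$ with exponents in $[-r,r]$. The exponents of $s_0$ and $\zeta$ vanish exactly when the minor uses row $0$ and a single selector. Given this, the remaining exponents vanish exactly when the minor is regular. Hence $P_1\psi_h=\psi_h$ for regular $h$.

Distinct minors are linearly independent. So if $h\in\mathcal M$ is not regular, then $h^\vartheta=h$ with probability at most $r/(p-1)$. By Schwartz–Zippel,
$$\|P_1\psi_h\|^2=\Pr_{\vartheta,Z}[h^\vartheta(Z)=h(Z)]\le\frac r{p-1}+\frac rp\le\frac{3r}p.$$

*The projection $P_2$ checks the equations.* Partition $\mathcal Z$ into the flats on which only row $0$ varies. Such a flat is specified by the matrix $Z'$ of the remaining rows. Denote the data columns of $Z'$ by $z_{l,\alpha}\in\mathbb F^D$. For a form $Y$, define an element of the exterior algebra of $\mathbb F^D$ by
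$$Y[Z']=\sum_\alpha Y_\alpha\bigwedge_{l\in\mathsf T_Y}z_{l,\alpha_l},$$
with factors in increasing order of $l$. For forms of disjoint types,

$$(XY)[Z']=\mathrm{sgn}(X,Y)\,X[Z']\wedge Y[Z'], \tag{9}$$

where $\mathrm{sgn}(X,Y)$ is the sign of the permutation that sorts the concatenation of the two types.

Let $a$ be a label of this flat, and let $a_{X,I}$ be its coefficient on the entry in row $0$ and column $(X,I)$. Put $\tilde X=\sum_Ia_{X,I}\,e_I$ for an unknown $X$, where $e_I=\bigwedge_{i\in I}e_i$. Put $\tilde Y=Y[Z']$ for a known form $Y$. *Accept* $a$ if, for every equation (8),

$$\sum_i\mathrm{sgn}(X_i,Y_i)\,\tilde X_i\wedge\tilde Y_i=0. \tag{10}$$

Let $P_2$ project onto the span of the functions $\bar\psi_a$ for accepted $a$, each extended by zero outside its flat. Its range is centered, and hence so is that of $P^\top=P_1P_2$.

Acceptance depends only on the linear part of $a$. Two labels with different linear parts agree on exactly a fraction $1/p$ of the flat, so their centered graphs are orthogonal. Consequently, for $h\in\mathcal M$, the function $P_2\psi_h$ equals $\bar\psi_h$ on the flats where $h$ is accepted, and vanishes on the others.

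*The set $\mathcal V$.* Let $\mathcal V$ consist of the regular $h$ that are accepted for every $Z'$. Property 2 is then immediate.

For regular $h$, expansion along row $0$ shows that $a_{X,I}$ is the $e_I$-coordinate of $X^I[Z']$. So (10) consists of polynomial equations in $Z'$ of degree at most $D$. A regular $h\notin\mathcal V$ is therefore accepted on a fraction at most $D/p$ of the flats. Together with the bound for $P_1$, this proves property 3.

Given a solution of $\mathcal S$, set $X^I=X$ for every $I$. Then $\tilde X=X[Z']$, and (9) implies (10). So $\mathcal V$ is nonempty.

Conversely, let $h\in\mathcal V$ and let $\pi$ be a permutation of $[D]$. Substitute $z_{l,\alpha}=t_{l,\alpha}e_{\pi(l)}$, with arbitrary values $t_{l,\alpha}\in\mathbb F$. Then
$$Y[Z']=Y(t)\bigwedge_{l\in\mathsf T_Y}e_{\pi(l)}$$
for every form $Y$. In particular, $\tilde X=X^{\pi(\mathsf T_X)}[Z']$ for every unknown $X$. By (9) and (10), the forms $X^{\pi(\mathsf T_X)}$ satisfy (8) at every $t$. The equations are multilinear in $t$, so these forms solve $\mathcal S$.

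Every selector is $(X,\pi(\mathsf T_X))$ for some $\pi$. Hence $h$ is determined by choosing one of the two solutions for each $\pi$. This proves property 1. ■

### 5.3 The Kernels

Given $k\ge2$ and $0<\eta\le1/2$, choose a prime $p$ between $\eta^{-C_\ell}$ and $2\eta^{-C_\ell}$, where $C_\ell$ is sufficiently large in terms of $\ell$.

Number the labels of each flat by binary strings. Consider all hash functions
$$\omega(a)=\omega_0+\sum_l\omega_l\,\mathrm{bit}_l(a)\pmod k,\qquad\omega_0,\omega_l\in\mathbb Z_k.$$
For a random $\omega$, the values $\omega(a)$ are uniform and pairwise independent.

Create one group for each pair $j=(\Lambda,\omega)$. For $i\in\mathbb Z_k$, define a linear map $B_{ji}$ from $\mathcal H$ to vectors indexed by the labels of $\Lambda$, and the corresponding kernel, by

$$(B_{ji}G)(a)=1[\omega(a)=i]\,(P^\top G)_\Lambda(a),\qquad K_{ji}=B_{ji}^\top B_{ji}.$$

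Identify $\mathcal H$ with $\mathbb R^m$, where $m=p^{rd+1}$, using the orthonormal basis of scaled point masses. The kernels are then rational. Their size and construction time are at most

$$\exp\big(O_\ell(\nu^{2/\ell}\log k\,\log(1/\eta))\big). \tag{11}$$

**Proposition 5.2** *Let $n$ be the number of groups and put $\theta=n^{1-1/(2q)}$. Then $\theta\bar\psi_h\in\mathcal F$ for every $h\in\mathcal V$, and for every $\sigma>0$,*

$$R^*\le\theta^2(1/k+\eta)+2^{D!}\sigma^2.$$

**Proof** Replacing $K_{ji}^{1/2}$ by $B_{ji}^\top$ does not change $\mathcal F$. In group $(\Lambda,\omega)$, use only the kernel $i=\omega(h|_\Lambda)$. Give it the weight vector $n^{-1/(2q)}$ times the indicator of the label $h|_\Lambda$. These weights have mixed norm $1$. The resulting $f\in\mathcal F$ satisfies, for all $G$,
$$\langle G,f\rangle=\theta\,\mathbb E_\Lambda(P^\top G)_\Lambda(h|_\Lambda)=\theta\langle G,P\psi_h\rangle.$$
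Hence $f=\theta\bar\psi_h$.

Let $E$ be the span of $\{\bar\psi_h:h\in\mathcal V\}$. Take a unit vector $G\perp E$ and put $F=P^\top G$. By Lemma 5.1, $F$ is centered, $\|F\|\le1$, and $\langle F,\psi_h\rangle^2\le3r/p$ for every $h\in\mathcal M$. Theorem 4.4 with parameter $\eta^2/2$, together with the choice of $p$, gives
$$\mathbb E_\Lambda\|F_\Lambda\|_\infty^2\le\eta^2.$$
Also, (4) gives $\mathbb E_\Lambda\|F_\Lambda\|_2^2\le1$.

Fix $\Lambda$ and let $\omega$ be random. Each of the $k$ numbers $\|B_{ji}G\|^2$ has mean $\|F_\Lambda\|_2^2/k$. By pairwise independence, their variances add up to at most $\sum_aF_\Lambda(a)^4$. Therefore
$$\mathbb E_\omega\max_i\|B_{ji}G\|^2\le\|F_\Lambda\|_2^2/k+\|F_\Lambda\|_\infty\|F_\Lambda\|_2.$$
Averaging over $\Lambda$ and applying Cauchy–Schwarz,

$$\mathbb E_j\max_i\|B_{ji}G\|^2\le1/k+\eta. \tag{12}$$

Since $(2q)^*\le2$, equations (1) and (12) give $\langle G,f\rangle^2\le\theta^2(1/k+\eta)$ for all $f\in\mathcal F$. So every $f\in\mathcal F$ has squared distance at most $\theta^2(1/k+\eta)$ from $E$. The orthogonal projection of $y$ onto $E$ attains the stated risk. ■

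The target $\theta\bar\psi_h$ uses one kernel from each group, with equal weights. The hardness thus arises in exactly the situation that VSKL was designed for.

### 5.4 The Reduction

The reduction cannot generate labels from the target, which it does not know. It runs the learner on pure noise instead.

**Proof of Theorem 2.2** Suppose a polynomial-time learner has risk at most $\kappa R^*+c_0\sigma^2$. Choose a rational $\varepsilon\in(0,1/8]$ with $\kappa\le(1-4\varepsilon)k$, and put
$$\eta=\varepsilon/k,\qquad\sigma_0^2=\varepsilon/(k2^{D!}+c_0).$$
Build the kernels of Section 5.3, and let $\sigma$ be a power of two in $[\theta\sigma_0/4,\ \theta\sigma_0]$.

**Algorithm 2**
1. Draw $y=\sigma\xi$ and run the learner. Let $F$ be the projection of its output onto the centered functions.
2. For each $Z$, draw $H(Z)=z$ with probability proportional to $F(Z,z)^2$. Choose arbitrarily if these weights all vanish.
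3. Apply Fact 4.2 to $H$ with $\beta=\varepsilon/4$.
4. From each listed polynomial read off the coefficients of a form $x^I$, and test the corresponding assignment on the circuit.

Suppose first that Step 1 used $y=f+\sigma\xi$, where $f=\theta\bar\psi_h$ and $h\in\mathcal V$. Centering can only bring the output closer to $f$. So Proposition 5.2 gives
$$\mathbb E\|F-f\|^2\le\theta^2(1-4\varepsilon+\varepsilon+\varepsilon)=\theta^2(1-2\varepsilon).$$
By Markov's inequality, $\|F-f\|^2\le\theta^2(1-\varepsilon)$ with probability at least $\varepsilon$.

We have $\|f\|^2=\theta^2(1-1/p)$ and $1/p\le\varepsilon/2$. On the event above, $F\ne0$. Projecting $f$ onto the line through $F$ then gives
$$\langle F,\psi_h\rangle^2\ge(\varepsilon/2)\|F\|^2.$$
By Cauchy–Schwarz, with $0/0=0$, the expected agreement of $H$ with $h$ is at least
$$\mathbb E_Z\frac{F(Z,h(Z))^2}{\sum_zF(Z,z)^2}\ge\frac{\langle F,\psi_h\rangle^2}{\|F\|^2}\ge\frac\varepsilon2.$$
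The agreement is therefore at least $\varepsilon/4$ with probability at least $\varepsilon/4$. Our choice of $p$ ensures $\varepsilon/4>c_1\sqrt{r/p}$. By Fact 4.2 and Lemma 5.1, the satisfying assignment is found with overall probability at least $\varepsilon^2/8$.

Now return to $y=\sigma\xi$. The density of $N(f,\sigma^2I)$ with respect to $N(0,\sigma^2I)$ has second moment $e^{\|f\|^2/\sigma^2}\le e^{16/\sigma_0^2}$. By Cauchy–Schwarz, Algorithm 2 succeeds with probability at least

$$(\varepsilon^4/64)\,e^{-16/\sigma_0^2}. \tag{13}$$

This bound does not depend on $\nu$. The finitely many digits of $y$ that the learner can read may be sampled with total variation error below half of (13), in time polynomial in $N$ and $1/\sigma_0$.

By (11), we find the assignment of a uniquely satisfiable circuit with constant probability in time $\exp(O(\nu^{2/\ell}))$. Valiant and Vazirani (1986) give a randomized polynomial-time map that preserves unsatisfiability and makes a satisfiable circuit uniquely satisfiable with probability $\Omega(1/\nu)$. Step 4 never accepts an unsatisfiable circuit. Repetition therefore decides satisfiability in time $\exp(O(\nu^{O(1/\ell)}))$. Since $\ell$ is arbitrary, this contradicts Assumption H. ■

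**Proof of Corollary 2.4** (a) Let $t=2\lceil\ln k\rceil$. Take a $t$-wise independent family of sign vectors $\varsigma$ indexed by labels; the standard polynomial construction has size $p^{O(td)}$. Replace each group $j$ by groups $(j,\varsigma)$ with kernels $B_{ji}^\top\varsigma\varsigma^\top B_{ji}$, and update $n$ and $\theta$. The size bound (11) is unchanged.

The vector $\mathbb E[\varsigma(a)\varsigma]$ is the indicator of $a$. So the scalar weights $n^{-1/(2q)}\varsigma(h|_\Lambda)$ again produce $\theta\bar\psi_h$. Khintchine's bound on the $t$-th moment gives
$$\mathbb E_\varsigma\max_i(\varsigma^\top B_{ji}G)^2\le k^{2/t}\,t\max_i\|B_{ji}G\|^2\le et\max_i\|B_{ji}G\|^2.$$
Thus Proposition 5.2 holds with $et(1/k+\eta)$ in place of $1/k+\eta$. The reduction applies whenever $et\kappa<k$.

(b) We may assume $\alpha\ge1$. Take $k=\lceil\nu^{3\alpha/\ell}\rceil$, $\varepsilon=1/8$, $\kappa=k/2$ and $c_0=k$. By (11), $\log N=O(\nu^{2/\ell}\log^2\nu)$, so $(\log N)^\alpha\le k/2$ for large $\nu$. The analysis above applies, and (13) is $e^{-O_\ell(k)}$. Repeating Algorithm 2 $e^{O_\ell(k)}$ times contradicts Assumption H once $\ell$ is large. ■

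**Remark 5.3** Theorem 2.2 also holds for unit-trace Gram matrices, the normalization used by Aflalo et al. (2011). Let $T$ bound all the traces and put $m'=\lceil T/\eta\rceil$. Append to each $K_{ji}$ the diagonal block $\frac{T-\mathrm{tr}K_{ji}}{m'}I_{m'}$, whose norm is at most $\eta$. Proposition 5.2 remains true. Dividing all kernels by $T$ only rescales $\theta$, and Algorithm 2 discards the added coordinates.

## 6. Conclusions

Under Assumption H, the threshold for the competitive ratio of polynomial-time VSKL regression is exactly the group size $k$ when $q=1$. For every $q$ it lies between $k$ and $Ck$. A kernel fixed before the labels are seen attains these upper bounds.

The result is a worst-case statement about fixed-design regression, and the hard instances have many groups. It is compatible with gains from kernel learning on particular data. It shows that a better efficient guarantee must use something further, such as a small number of groups or conditions on the kernels. Two questions remain open: the exact constant for $q>1$, and whether Assumption H can be weakened to $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

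## Appendix A.

We prove Proposition 3.1(b), with $\sigma=1$. The proof bounds a Gaussian width from below, as in the little Grothendieck inequality. It then bounds the same width from above, using the covering argument of Ruzsa (1999) and local packing (Yang and Barron, 1999).

**Proof** Let $\mathcal Q$ be the set of positive semidefinite block matrices $Q$ with $\|(\mathrm{tr}\,Q_{jj})_j\|_q\le1$. Choose $Q\in\mathcal Q$ maximizing $\log\det(I+AQA^\top)$, and put
$$\Sigma=AQA^\top,\qquad M=(I+\Sigma)^{-1},\qquad V=\mathrm{tr}(M\Sigma).$$
First-order optimality gives

$$\mathrm{tr}(A^\top MAQ')\le V\qquad\text{for all }Q'\in\mathcal Q. \tag{14}$$

Since $\mathcal Q$ has an interior point, conic duality yields $\gamma\ge0$ with $\|\gamma\|_{q^*}\le V$ and $A^\top MA\preceq\Gamma$. As $M^2\preceq M$, the matrix $L=I-M$ is feasible in (3) after an arbitrarily small increase of $\gamma$. Also $\|L\|_F^2\le V$. Hence $\Psi\le2V$.

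Put $T=M\Sigma^{1/2}$ and $W=\mathbb E\max_{f\in\mathcal G}\langle\xi,Tf\rangle$. We have $\|T\|_F^2\le V$. Since $T^2\preceq M$, applying (14) with $Q'=ww^\top$ gives $\|Tf\|^2\le V$ on $\mathcal G$.

*Lower bound on $W$.* Restrict each block $w_j$ to have length $\sqrt{\mathrm{tr}\,Q_{jj}}$, and use $\mathbb E\|B\xi\|\ge\sqrt{2/\pi}\,\|B\|_F$. With $\|\cdot\|_*$ the nuclear norm,
$$W\ge\sqrt{\tfrac2\pi}\sum_j\sqrt{\mathrm{tr}\,Q_{jj}}\;\|TK_j^{1/2}\|_F\ge\sqrt{\tfrac2\pi}\,\|TAQ^{1/2}\|_*=\sqrt{\tfrac2\pi}\,V.$$
The middle step splits $Q^{1/2}$ into block rows and uses $\|BB'\|_*\le\|B\|_F\|B'\|_F$.

*Upper bound on $W$.* Let $\epsilon^2=13(\rho+1)$, and let $\mathbb B$ be the Euclidean unit ball. Choose a maximal set $X\subseteq\mathcal G$ whose nonzero differences lie outside $\frac12\mathcal G+\epsilon\mathbb B$. Then

$$\mathcal G\subseteq X+\tfrac12\mathcal G+\epsilon\mathbb B. \tag{15}$$

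Choose also a maximal set $Y\subseteq\frac14\mathcal G$ with pairwise distances above $\epsilon$. The $|X||Y|$ sums of a point of $X$ and a point of $Y$ are more than $\epsilon$ apart. They lie in $\frac54\mathcal G$, which is covered by the $|Y|$ balls of radius $5\epsilon$ centered at the points of $5Y$. One of these balls thus contains at least $|X|$ of the sums.

Scaling by $4/5$ gives $|X|$ points of $\mathcal G$ that are more than $4\epsilon/5$ apart and lie in a ball of radius $4\epsilon$. By Markov's inequality, a nearly minimax estimator identifies each of them with error probability at most $1/2$. The mutual information between a random such point and $y$ is at most $8\epsilon^2$. Fano's inequality gives
$$\ln|X|\le2(8\epsilon^2+\ln2)\le18\epsilon^2.$$

Apply $T$ to (15) and take Gaussian widths:
$$W\le\sqrt{2V\ln|X|}+W/2+\epsilon\sqrt V.$$
So $W\le14\epsilon\sqrt V$. Comparing the two bounds on $W$ gives $V\le98\pi\epsilon^2$, and hence $\Psi=O(\rho+1)$. ■
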